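\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{tikz}

\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{corollary}[theorem]{\textbf{Corollary}}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{\textbf{Assumption}}

\title{\LARGE \bf
Global guidance of a fixed wing UAV to sufficiently wide closed paths under constant wind and a turn rate limit
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives a guidance law that steers a fixed wing unmanned aerial vehicle to a closed path from every initial position and heading. The vehicle flies at a constant airspeed $s$ in a constant wind $w$ with $\|w\|<s$, and its turn rate is limited to $\bar u$. The path can be any simple closed $C^2$ curve, convex or not, that can be flown strictly within this limit and inside which a disc of radius larger than $(s+\|w\|)^2/(s\bar u)$ rolls freely. For paths of positive curvature the disc condition is not needed. The law is a continuous static feedback, smooth if the path is smooth, and it never reaches the limit. It makes the motion along the path globally asymptotically stable, with any prescribed local exponential rate. We also prove that the disc condition cannot be dropped in general: there are smooth simple closed paths of arbitrarily small curvature for which no locally Lipschitz static feedback within the limit achieves global convergence.
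\end{abstract}

\section{INTRODUCTION}
A fixed wing unmanned aerial vehicle (UAV) that patrols a perimeter or samples the edge of a cloud has to fly around a closed path, and it has to join that path from wherever its previous task has left it. It cannot stop, it is carried by the wind, and its bank angle limits how fast it turns. Garcia de Marina, Kapitanyuk, Bronz, Hattenberger and Cao \cite{source} address this problem by aligning the ground velocity with a guiding vector field built from an implicit equation of the path \cite{kapitanyuk}. Their main theorem leaves three gaps. Firstly, convergence is established only from a band around the path in which the field does not vanish. A better planar field does not help, since every such field vanishes somewhere inside a closed path \cite{yao}. Secondly, a vehicle whose course is opposite to the field keeps that misalignment, so some initial headings fail even inside the band. Thirdly, the alignment gain must be large to keep the vehicle in the band and small to respect the bank limit, and the two demands need not be compatible.

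Several works remove some of these restrictions. The singularity-free fields of \cite{yao} add a virtual coordinate, and all their integral curves converge to the path. The unicycle controller for such fields in \cite{yaocdc} is dynamic, commands the forward speed, and excludes the opposite initial heading. The recent design \cite{xiaospeed} prescribes the speed along the path and treats a saturated double integrator, under a sign condition that has to hold during saturation. A field of bounded curvature built around a circle gives almost global convergence to a target configuration in \cite{xiaocurv}, and curvature-constrained paths are tracked by a discontinuous sliding mode law in \cite{xue}. The closest result to ours is due to El-Hawwary and Maggiore. For the kinematic unicycle without wind, they give smooth global path following controllers for circles \cite{circle} and for closed strictly convex curves \cite{convex}.

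In this paper we close the three gaps at once for simple closed $C^2$ paths, with the model and the measurements of \cite{source}. We assume that the wind is constant and slower than the airspeed, that the path can be flown strictly within the turn rate limit, and that a flyable loiter pattern can slide around its inside. Theorem~\ref{th: main} then gives a continuous static feedback that respects the limit and converges from all initial states, with no exceptional set. It covers every such path whose reach exceeds the radius of the smallest flyable circle, and this threshold cannot be lowered. To our knowledge, global stabilization of general nonconvex closed paths by continuous static feedback at constant speed is new even without wind and without a prescribed limit. Theorem~\ref{th: no} shows that small curvature alone does not suffice for locally Lipschitz static feedback, since a turn rate limit creates a topological obstruction for some narrow paths.

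Some of our tools are borrowed. Steering the center of a loiter motion is the idea behind \cite{sepulchre,circle,convex}, and adding damping to a conservative motion goes back to \cite{jq}. In those path following designs the center is brought to rest, which forces the path to be convex. Here the center keeps travelling along a second closed curve, whose interior we fill with level curves that obey a one-sided curvature bound. That construction rests on a theorem of Bishop \cite{bishop}. The impossibility proof adapts the retract method of Wa\.zewski \cite{wazewski}.

Section~\ref{sec: prob} states the problem and the assumptions. Section~\ref{sec: ana} builds the guidance law and proves its global convergence. Section~\ref{sec: lim} discusses the tuning and proves the impossibility result, and Section~\ref{sec: con} concludes.

\section{Problem definition}
\label{sec: prob}
We take the planar model of \cite{source} and add a turn rate limit $\bar u>0$:
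\begin{equation}
\dot p = s\,m(\psi)+w,\qquad \dot\psi=u,\qquad |u|\le\bar u.
\label{eq: model}
\end{equation}
Here $p\in\mathbb{R}^2$ is the position, $\psi\in\mathbb{S}^1$ is the yaw angle and $m(\psi)=[\cos\psi\;\;\sin\psi]^T$. The airspeed $s$ and the wind $w\in\mathbb{R}^2$ are constant. We write $J$ for the counterclockwise rotation by $\pi/2$ and $H(\cdot)$ for the Hessian.

\begin{assumption}
\label{as: wind}
The wind satisfies $\|w\|<s$.
\end{assumption}

Write $\dot p=\nu\,m(\chi)$, where $\nu>0$ is the ground speed and $\chi$ is the course, and let $\beta=\psi-\chi$. Then $\nu\cos\beta=s+w^Tm(\psi)>0$ and $\mathrm{d}\chi/\mathrm{d}\psi=s\cos\beta/\nu>0$. Hence $\psi\mapsto\chi$ is a diffeomorphism of the circle, and we use $x=(p,\chi)\in\mathcal{X}:=\mathbb{R}^2\times\mathbb{S}^1$ as the state. Differentiating with respect to the distance flown over the ground turns (\ref{eq: model}) into
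\begin{equation}
p'=m(\chi),\qquad \chi'=\kappa:=\frac{s\cos\beta}{\nu^2}\,u .
\label{eq: ground}
\end{equation}
The limit on $u$ becomes $R(\chi)|\kappa|\le1$, where
\begin{equation}
R(\chi):=\frac{\nu^2}{\bar u s\cos\beta}=\frac{2\nu^3}{\bar u\,(\nu^2+s^2-\|w\|^2)}
\label{eq: R}
\end{equation}
is the smallest turning radius on the course $\chi$. The last expression increases with $\nu$, so the extreme values of $R$ are
\begin{equation}
R_\pm=\frac{(s\pm\|w\|)^2}{s\,\bar u},
\label{eq: Rpm}
\end{equation}
attained downwind and upwind respectively.

The desired path $\mathcal{P}$ is a regular simple closed curve of class $C^j$, $2\le j\le\infty$. We take it to be flown counterclockwise; the other direction follows by reflecting the path and the wind. Let $\gamma$ be its arc length parametrization, with course $\chi_\gamma$ and signed curvature $\kappa_\gamma$. The desired motion is the closed curve $\Gamma\subset\mathcal{X}$ traced by $(\gamma,\chi_\gamma)$. The UAV can stay on $\Gamma$ only if $R(\chi_\gamma)|\kappa_\gamma|\le1$, and we ask for the strict inequality.

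\begin{assumption}
\label{as: fly}
The path is \emph{flyable}, i.e. $R(\chi_\gamma)|\kappa_\gamma|<1$ at all of its points.
\end{assumption}

A \emph{loiter pattern} is a $C^{j-1}$ map $o:\mathbb{S}^1\to\mathbb{R}^2$ such that
\begin{equation}
\frac{\mathrm{d}o}{\mathrm{d}\chi}=r(\chi)\,m(\chi),\qquad r(\chi)>R(\chi).
\label{eq: o}
\end{equation}
It is a flyable convex loop parametrized by its course. The simplest example is the circle $o=-rJm(\chi)$ with a constant $r>R_+$. Our last assumption says that such a loop can slide around the inside of $\mathcal{P}$.

\begin{assumption}
\label{as: room}
There is a loiter pattern such that $r(\chi_\gamma)\kappa_\gamma<1$ along $\mathcal{P}$ and the closed curve $\sigma:=\gamma-o(\chi_\gamma)$ is simple.
\end{assumption}

We say that a disc of radius $r_1$ \emph{rolls freely inside} $\mathcal{P}$ if each point of $\mathcal{P}$ belongs to a closed disc of that radius contained in the closed region bounded by $\mathcal{P}$.

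\begin{lemma}
\label{lem: room}
Assumption~\ref{as: room} holds in each of these cases:
\begin{enumerate}
\item a disc of radius $r_1>R_+$ rolls freely inside $\mathcal{P}$;
\item $\mathcal{P}$ is flyable and $\kappa_\gamma>0$ everywhere.
\end{enumerate}
\end{lemma}
\begin{proof}
In the first case $\kappa_\gamma\le1/r_1$. Take a circular pattern with $R_+<r<r_1$. The closed disc of radius $r$ centered at $\sigma(l)$ meets $\mathcal{P}$ only at $\gamma(l)$, so $\sigma$ is injective. In the second case $\chi_\gamma$ is a $C^{j-1}$ diffeomorphism onto $\mathbb{S}^1$. Define $o(\chi_\gamma)=a\gamma$ with $a<1$ close to $1$. Then $r=a/\kappa_\gamma>R$, $r\kappa_\gamma=a$ and $\sigma=(1-a)\gamma$.
\end{proof}

Our goal is a continuous feedback $u:\mathcal{X}\to(-\bar u,\bar u)$ that makes $\Gamma$ globally asymptotically stable. When a feedback is only continuous, our statements apply to all solutions of the closed loop.

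\section{Guidance law design and analysis}
\label{sec: ana}
Assumptions~\ref{as: wind}--\ref{as: room} hold throughout this section. Define the \emph{loiter center} $c:=p-o(\chi)$. By (\ref{eq: ground}) and (\ref{eq: o}),
\begin{equation}
c'=v\,m(\chi),\qquad v:=1-r(\chi)\kappa .
\label{eq: c}
\end{equation}
The admissible input $\kappa=1/r$ gives $v=0$. Thus $c$ behaves as a vehicle that can turn left on the spot, and only its right turns have a minimum radius.

The velocity of $\sigma$ is $(1-r\kappa_\gamma)m(\chi_\gamma)$. Its unit tangent is therefore $m(\chi_\gamma)$, a $C^{j-1}$ function of its arc length, and $\sigma$ is a counterclockwise simple closed curve of class $C^j$. A state lies on $\Gamma$ if and only if $c$ lies on $\sigma$ and $m(\chi)$ is the unit tangent there. The curvature of $\sigma$ is $k_\sigma=\kappa_\gamma/(1-r\kappa_\gamma)$. With
\begin{equation}
b(\chi):=\frac{1}{r(\chi)+R(\chi)}, \nonumber
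\end{equation}
Assumption~\ref{as: fly} gives
\begin{equation}
k_\sigma+b(\chi_\gamma)=\frac{1+R\kappa_\gamma}{(1-r\kappa_\gamma)(r+R)}>0 .
\label{eq: ksigma}
\end{equation}

The design has three steps. We first fill the closed region $D$ bounded by $\sigma$ with nested curves that all satisfy this one-sided bound. We then use their tangent field to reduce the dynamics to a planar system. Finally, we stabilize that system within the turn rate limit.

\subsection{Vector field design}
Fix an interior point $c_0$ of $D$. The signed distance to $\sigma$, negative inside, is $C^j$ near $\sigma$ \cite[Lemma 14.16]{gt}. Compose it with a smooth nondecreasing function that is the identity near zero and is constant on either side of a small interval. This gives $d\in C^j(\mathbb{R}^2)$, equal to the signed distance near $\sigma$ and to a negative constant near $c_0$. Let $K>0$ be a bound for $\|H(d)\|$.

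We use the following fact \cite[Theorem 2.1]{bishop}. A closed planar region bounded by a simple closed $C^1$ curve is a CAT(0) space for the distance given by the shortest paths within it. In particular, if $\ell$ is the distance from a fixed point, then $\ell^2-l^2$ is convex along any shortest path with arc length $l$.

\begin{lemma}
\label{lem: h}
There is a $C^j$ function $h$ on a neighborhood of $D$ such that $H(h)$ is positive definite, $\nabla h^T\nabla d>0$ on $\sigma$, and $h-\|c-c_0\|^2$ is constant near $c_0$. The point $c_0$ is its only critical point in $D$.
\end{lemma}
\begin{proof}
For small $\delta>0$, the set $D_\delta=\{d\le\delta\}$ is bounded by a simple closed $C^j$ curve, and $d(c_0)<-\delta$. Let $\ell(c)$ be the length of the shortest path in $D_\delta$ from $c_0$ to $c$. We have $\ell\le L$ with $L$ independent of $\delta$, and $\ell$ is locally $1$-Lipschitz in the interior. Since segments are shortest paths, $\ell^2-\|c\|^2$ is convex on every segment in $D_\delta$.

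Let $c$ be a point with $|d(c)|<\delta$ at which $\ell$ is differentiable. The shortest path reaches $c$ along a segment with some unit direction $e$, and $\nabla\ell(c)=e$. We claim that
\begin{equation}
e^T\nabla d(c)\ge-2\sqrt{K\delta}.
\label{eq: claim}
\end{equation}

Follow the path backwards from $c$ to the first point $c_1$ of $\{c_0\}\cup\partial D_\delta$. It is straight up to that point. If $c_1\in\partial D_\delta$, then $e$ is tangent to the boundary there. Indeed, let $c^-$ and $c^+=c_1+le$ be the points of the path at length $l$ before and after $c_1$. The boundary is $C^1$, so the ratio of the intrinsic to the Euclidean distance tends to $1$ near $c_1$, and $\|c^+-c^-\|/l\to2$ as $l\to0$. Since $\|c^--c_1\|\le l$, this forces $(c^--c_1)/l\to-e$. If $e$ pointed strictly inwards, $c^-$ would lie outside $D_\delta$.

Now suppose that $a:=-e^T\nabla d(c)>0$, and put $y(l)=d(c-le)$. On $[0,a/K)$ we have $y'(l)\ge a-Kl>0$, and hence $y(l)>-\delta$. For such $l$ the point $c-le$ is neither $c_0$ nor a point of tangency with $\partial D_\delta$. So the segment has length at least $a/K$, and
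\begin{equation}
\delta\ge y(a/K)\ge-\delta+\frac{a^2}{2K}. \nonumber
\end{equation}
This proves (\ref{eq: claim}).

Let $h_0$ be the convolution of $\ell^2$ with a smooth radial probability density supported in the disc of radius $\delta/2$. It is smooth near $D$ and $H(h_0)\ge2I$. For small $\delta$, it differs from $\|c-c_0\|^2$ by a constant near $c_0$. The estimate (\ref{eq: claim}) holds almost everywhere in $\{|d|<\delta\}$ and $\nabla d$ is $K$-Lipschitz, so on $\sigma$
\begin{equation}
\nabla h_0^T\nabla d\ge-2L\big(2\sqrt{K\delta}+K\delta\big). \nonumber
\end{equation}
Choose $\delta$ so that the right hand side exceeds $-1/K$, and set $h=h_0+d/K$. Then $H(h)\ge I$ and $\nabla h$ points outwards on $\sigma$. Every zero of $\nabla h$ is nondegenerate with index $+1$, so the Poincar\'e--Hopf theorem shows that there is exactly one in $D$.
\end{proof}

The level curves of $h$ have positive curvature, but they may cut across $\sigma$. We next bend them in a thin layer so that $\sigma$ becomes one of them. For a function $\rho$ with $\nabla\rho\ne0$, define
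\begin{equation}
g=\|\nabla\rho\|,\qquad n=\nabla\rho/g,\qquad \tau=Jn=m(\theta).
\label{eq: frame}
\end{equation}
The level curve oriented by $\tau$ has course $\theta$ and curvature $k=\tau^TH(\rho)\tau/g$.

\begin{lemma}
\label{lem: rho}
There is a continuous function $\rho:\mathbb{R}^2\to[0,\infty)$, tending to infinity with $\|c\|$, such that:
\begin{enumerate}
\item $\rho=\|c-c_0\|$ near $c_0$, and $\rho^{-1}(1)=\sigma$;
\item on $\mathbb{R}^2\setminus\{c_0\}$, $\rho$ is positive and $C^j$, and $g$ lies between two positive constants;
\item $H(\rho)$ is bounded outside a neighborhood of $c_0$;
\item $k>-b(\theta)$ wherever $0<\rho\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function
\begin{equation}
\vartheta(y)=\int_0^{\min\{y,1\}}e^{-1/(1-a)}\,\mathrm{d}a \nonumber
\end{equation}
is smooth, has the sign of $y$, is constant for $y\ge1$, and satisfies $\vartheta''\le-\vartheta'<0$ on $[0,1)$. For small $\mu>0$, define near $D$
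\begin{equation}
F=-e^{-h}\,\vartheta(-d/\mu). \nonumber
\end{equation}
It vanishes on $\sigma$, where its outward derivative is positive. Inside $\sigma$ we have $F=-e^{-f}$, with
\begin{equation}
f=h+\Lambda(d),\qquad \Lambda(y)=-\log\vartheta(-y/\mu). \nonumber
\end{equation}
Thus $F$ and $f$ have the same oriented level curves there, and we denote their tangent and curvature by $\tau$ and $k$.

Where $d\le-\mu$, the first and second derivatives of $f$ are those of $h$. In that set the only critical point is $c_0$, and $k>0$ elsewhere.

In the layer $-\mu<d<0$ we have
\begin{equation}
\Lambda'=\frac{\vartheta'}{\mu\vartheta}>0,\qquad
\Lambda''=\frac{(\vartheta')^2-\vartheta\vartheta''}{\mu^2\vartheta^2}\ge\frac{\Lambda'}{\mu}. \nonumber
\end{equation}
For small $\mu$ we also have $\|\nabla d\|=1$ and $\nabla h^T\nabla d>0$ in the layer. Hence
\begin{equation}
\|\nabla f\|\ge\nabla f^T\nabla d>\Lambda'>0,
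\label{eq: gradf}
\end{equation}
so there is no critical point. Since $H(h)$ is positive definite,
\begin{equation}
k>\frac{\Lambda'}{\|\nabla f\|}\Big[\tau^TH(d)\tau+\frac{(\tau^T\nabla d)^2}{\mu}\Big].
\label{eq: klayer}
\end{equation}
If the bracket is nonnegative, then $k>0$. If it is negative, then (\ref{eq: gradf}) and (\ref{eq: klayer}) give
\begin{equation}
k>\tau^TH(d)\tau,\qquad(\tau^T\nabla d)^2<K\mu. \nonumber
\end{equation}
Moreover, $\tau^TJ\nabla d>0$ by (\ref{eq: gradf}). So $(c,\tau)$ is within $O(\sqrt\mu)$ of the compact set formed by the points of $\sigma$ with their unit tangents. On that set the continuous function $\tau^TH(d)\tau+b(\theta)$ equals $k_\sigma+b$, which is positive by (\ref{eq: ksigma}). Therefore, for small $\mu$, we have $k>-b(\theta)$ on all of $D\setminus\{c_0\}$.

The point $c_0$ is the unique minimizer of $F$ on $D$, and near it $F=F(c_0)e^{-\|c-c_0\|^2}$. Choose a continuous $G$ on $[F(c_0),\infty)$, smooth with $G'>0$ in the interior, such that $G(0)=1$ and $G(y)=\sqrt{\log(F(c_0)/y)}$ near $F(c_0)$. Then $\rho_0=G(F)$ has the required properties on a neighborhood of $D$.

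It remains to extend $\rho_0$ outwards. Let $\Phi$ map the exterior of $\sigma$ conformally onto the exterior of the unit disc, fixing infinity. Since $\sigma$ is $C^2$, $\Phi'$ extends continuously and without zeros to $\sigma$ \cite[Theorem 3.5]{pommerenke}. At infinity $\Phi'$ has a nonzero limit and $\Phi''\to0$. Put $\rho_1=1+C(|\Phi|-1)$. For large $C$, in a thin layer $0<d<\delta_1$ we have
\begin{equation}
\nabla\rho_1^T\nabla d>\nabla\rho_0^T\nabla d>0, \nonumber
\end{equation}
and hence $\rho_1>\rho_0>1$. Let $\lambda(d)$ be smooth and nondecreasing, equal to $0$ near $d=0$ and to $1$ near $d=\delta_1$. Define $\rho$ as $\rho_0$ on $D$, as $(1-\lambda)\rho_0+\lambda\rho_1$ in the layer, and as $\rho_1$ beyond it. Its derivative along $\nabla d$ is positive in the layer, so no critical point is created. The properties at infinity follow from those of $\Phi$.
\end{proof}

We fix such a $\rho$ and take $\tau$ as the guiding field for the loiter center. It is singular at $c_0$, but the error signals built from it will be regular there.

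\subsection{Error dynamics and admissible inputs}
From now on $\rho$ and the quantities (\ref{eq: frame}) are evaluated at $c$, and $m$, $r$, $R$ at $\chi$. With $\alpha=\chi-\theta$, define
\begin{align}
z_1&:=\rho\,\tau^Tm=\rho\cos\alpha,\nonumber\\
z_2&:=-\rho\,n^Tm=\rho\sin\alpha,\label{eq: z}\\
\zeta&:=\tau^T\Big(\frac{g}{\rho}I-\frac{H(\rho)}{g}\Big)m.\nonumber
\end{align}
Near $c_0$ we have $\rho n=c-c_0$, $g=1$ and $H(\rho)=\tau\tau^T/\rho$, so $\zeta=0$. Consequently $z=(z_1,z_2)$ extends to a $C^{j-1}$ map on $\mathcal{X}$, while $g$ and $\zeta$ extend to bounded $C^{j-2}$ functions.

The map $z$ is proper because $\|z\|=\rho$, and $\Gamma=z^{-1}(z^*)$ with $z^*=(1,0)$. It is a submersion along $\Gamma$: in the coordinates $(c,\chi)$ we have $\nabla\rho\ne0$, $\partial_\chi\rho=0$ and $\partial_\chi\alpha=1$. Hence $z\to z^*$ if and only if $\operatorname{dist}(x,\Gamma)\to0$, and near $\Gamma$ the quantities $\|z-z^*\|$ and $\operatorname{dist}(x,\Gamma)$ bound each other up to constant factors.

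\begin{lemma}
\label{lem: z}
For any continuous input, and with $\omega:=\kappa+v\zeta$,
\begin{equation}
z_1'=-\omega z_2,\qquad z_2'=\omega z_1-vg .
\label{eq: zdyn}
\end{equation}
\end{lemma}
\begin{proof}
Let $c\ne c_0$. Differentiating $n$ gives $\nabla\theta^Tm=\tau^TH(\rho)m/g$. By (\ref{eq: c}),
\begin{equation}
\rho'=-vg\sin\alpha,\qquad \alpha'=\omega-\frac{vg}{\rho}\cos\alpha. \nonumber
\end{equation}
Substitution in (\ref{eq: z}) gives (\ref{eq: zdyn}). Both sides of (\ref{eq: zdyn}) are continuous functions of $(x,\kappa)$, so it also holds at $c=c_0$.
\end{proof}

We introduce a new scalar input $B$ through
\begin{equation}
\kappa=\frac{N}{B+rN},\qquad N:=g-B\zeta .
\label{eq: kappa}
\end{equation}
Whenever $B+rN>0$, this choice yields
\begin{equation}
v=\frac{B}{B+rN},\quad \omega=\frac{g}{B+rN}>0,\quad vg=\omega B.
\label{eq: omega}
\end{equation}
The denominator is positive and $|u|<\bar u$ as soon as
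\begin{equation}
\Delta(x,B):=B+rN-R|N|>0 .
\label{eq: Delta}
\end{equation}
To describe values of $B$ that satisfy (\ref{eq: Delta}), let $\mathcal{K}_\varepsilon$, for $\varepsilon\ge0$, be the set of pairs $(x,B)$ with
\begin{equation}
|z_2|\le\varepsilon,\quad -\varepsilon\le z_1\le1+\varepsilon,\quad -3\varepsilon\le B\le z_1+3\varepsilon. \nonumber
\end{equation}

\begin{lemma}
\label{lem: eps}
There is $\varepsilon>0$ such that $\Delta(x,B)>0$ whenever $|B|\le\varepsilon$ or $(x,B)\in\mathcal{K}_\varepsilon$.
\end{lemma}
\begin{proof}
The function $\Delta(x,0)=(r-R)g$ has a positive lower bound, and $\Delta$ is Lipschitz in $B$ uniformly in $x$. This settles the case $|B|\le\varepsilon$ for all small $\varepsilon$.

Next consider a state with $z_2=0$ and $0<z_1\le1$. There $z_1=\rho$, $\chi=\theta$ and $\zeta=g/\rho-k$. For $B=\rho$ we obtain $N=\rho k$ and
\begin{equation}
\Delta(x,\rho)=\rho\,(1+rk-R|k|). \nonumber
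\end{equation}
This is positive for $k\ge0$ because $r>R$. It is positive for $k<0$ because $k>-1/(r+R)$ by Lemma~\ref{lem: rho}. Since $\Delta$ is concave in $B$, it is positive for all $B\in[0,z_1]$. Thus $\Delta>0$ on $\mathcal{K}_0$. The sets $\mathcal{K}_\varepsilon$ are compact, because $z$ is proper, and they decrease to $\mathcal{K}_0$. So $\Delta>0$ on $\mathcal{K}_\varepsilon$ for all small $\varepsilon$.
\end{proof}

\subsection{Converging to the desired path}
Fix $\varepsilon$ as in Lemma~\ref{lem: eps} and let $S(y)=\varepsilon\tanh(y/\varepsilon)$. Let $\Theta:\mathbb{R}^2\to[0,1]$ be smooth, equal to $1$ near $[0,1]\times\{0\}$, and supported in $[-\varepsilon,1+\varepsilon]\times[-\varepsilon^2,\varepsilon^2]$. For gains $k_e,k_d>0$ we set
\begin{equation}
B=\Theta(z_1,z_2^2)\big[z_1-S(k_e(z_1-1))\big]+S(k_dz_2).
\label{eq: B}
\end{equation}
The first term carries the loiter center along the guiding field when the two are nearly aligned, and the second term provides damping. We can now state the main result.

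\begin{theorem}
\label{th: main}
Let $\mathcal{P}$ be a regular simple closed curve of class $C^j$, $2\le j\le\infty$, and consider the UAV (\ref{eq: model}) under Assumptions~\ref{as: wind}--\ref{as: room}. For all $k_e,k_d>0$, the control action
\begin{equation}
u=\frac{\|\dot p\|^2}{s\cos\beta}\;\frac{g-B\zeta}{B+r(g-B\zeta)},
\label{eq: u}
\end{equation}
with $B$ given by (\ref{eq: B}), has the following properties.
\begin{enumerate}
\item It is a $C^{j-2}$ function on all of $\mathcal{X}$, and $|u|<\bar u$.
\item It makes $\Gamma$ globally asymptotically stable and locally exponentially stable.
\end{enumerate}
Moreover, for any $\lambda>0$ the gains can be chosen so that every solution satisfies $\operatorname{dist}(x(t),\Gamma)=O(e^{-\lambda t})$ as $t\to\infty$.
\end{theorem}
\begin{proof}
Where $\Theta=0$ we have $|B|\le\varepsilon$. Elsewhere $|z_2|\le\varepsilon$ and $-\varepsilon\le z_1\le1+\varepsilon$, so $-\varepsilon\le\Theta z_1\le z_1+\varepsilon$ and $(x,B)\in\mathcal{K}_\varepsilon$. By Lemma~\ref{lem: eps}, (\ref{eq: Delta}) holds at every state, which proves the first property. The closed loop is continuous and bounded, so its solutions exist for all time.

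Along a solution define a new time $\xi$ by $\dot\xi=\nu\omega$. Since $|B|\le1+4\varepsilon$, the denominator in (\ref{eq: omega}) is bounded above. Hence $\dot\xi\ge\omega_0$ for a constant $\omega_0>0$ that depends neither on the solution nor on the gains. By (\ref{eq: zdyn}), (\ref{eq: omega}) and (\ref{eq: B}), $z$ obeys the smooth planar system
\begin{equation}
\frac{\mathrm{d}z_1}{\mathrm{d}\xi}=-z_2,\qquad
\frac{\mathrm{d}z_2}{\mathrm{d}\xi}=A(z_1,z_2^2)-S(k_dz_2),
\label{eq: planar}
\end{equation}
where
\begin{equation}
A(y,q)=(1-\Theta(y,q))\,y+\Theta(y,q)\,S(k_e(y-1)). \nonumber
\end{equation}
The function $A(y,0)$ has the sign of $y-1$. Indeed, $\Theta(y,0)=1$ on $[0,1]$, and outside this interval both $y$ and $S(k_e(y-1))$ have that sign. Also, $A(y,q)-y$ has compact support.

We construct a first integral of the undamped part of (\ref{eq: planar}). The solutions of the scalar equation
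\begin{equation}
\frac{\mathrm{d}q}{\mathrm{d}y}=-2A(y,q)
\label{eq: char}
\end{equation}
exist for all $y$. Let $W(y,q)$ be the value at $1$ of the solution through $(y,q)$. Then $W$ is smooth and constant along (\ref{eq: char}), and the variational equation gives $W_q>0$. Thus
\begin{equation}
W_y=2AW_q,\qquad W(1,q)=q. \nonumber
\end{equation}
Along (\ref{eq: char}), the derivative of $q+y^2$ is $-2(A-y)$, which is bounded and vanishes outside a bounded interval of $y$. Therefore $W-q-y^2$ is bounded.

Take as Lyapunov function
\begin{equation}
V(z)=W(z_1,z_2^2).
\end{equation}
It is radially unbounded by the last observation. Since $W_y(y,0)$ has the sign of $y-1$ and $W_q>0$, it is positive except at $z^*$, where it vanishes. Along (\ref{eq: planar}),
\begin{align}
\frac{\mathrm{d}V}{\mathrm{d}\xi}&=-z_2W_y+2z_2W_q\big(A-S(k_dz_2)\big)\nonumber\\
&=-2W_q\,z_2\,S(k_dz_2)\le0 .
\end{align}
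A solution that stays in $\{z_2=0\}$ has $A(z_1,0)=0$, i.e. $z=z^*$. LaSalle's principle shows that $z^*$ is globally asymptotically stable for (\ref{eq: planar}).

The linearization of (\ref{eq: planar}) at $z^*$ has the matrix
\begin{equation}
\begin{bmatrix}0&-1\\ k_e&-k_d\end{bmatrix},
\label{eq: lin}
\end{equation}
which is Hurwitz. The second property now follows from $\dot\xi\ge\omega_0$ and the properties of $z$ listed after (\ref{eq: z}). Finally, take $k_e=a^2$ and $k_d=2a$ with $a>\lambda/\omega_0$. Both eigenvalues of (\ref{eq: lin}) equal $-a$, so $\|z-z^*\|=O(e^{-\lambda\xi/\omega_0})=O(e^{-\lambda t})$.
\end{proof}

The \emph{reach} $\varrho$ of $\mathcal{P}$ is the largest radius of a disc that rolls freely on both sides of it. It is positive for every regular simple closed $C^2$ curve, and $|\kappa_\gamma|\le1/\varrho$ \cite{federer}.

\begin{corollary}
\label{cor: reach}
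Let $\|w\|<s$ and let $\mathcal{P}$ be a regular simple closed $C^j$ curve, $j\ge2$. The conclusions of Theorem~\ref{th: main} hold in each of these cases:
\begin{enumerate}
\item $\mathcal{P}$ is flyable and a disc of radius larger than $R_+$ rolls freely inside it;
\item $\mathcal{P}$ is flyable and has positive curvature;
\item the turn rate limit satisfies
\begin{equation}
\bar u>\frac{(s+\|w\|)^2}{s\,\varrho}.
\label{eq: sharp}
\end{equation}
\end{enumerate}
For no values of $s$, $w$ and $\varrho$ can the right hand side of (\ref{eq: sharp}) be replaced by a smaller number.
\end{corollary}
\begin{proof}
The first two cases follow from Lemma~\ref{lem: room}. The inequality (\ref{eq: sharp}) says that $\varrho>R_+$, so it implies the first case. A circle of radius $\varrho$ has reach $\varrho$. By (\ref{eq: ground}), flying it requires $u=(s+\|w\|)^2/(s\varrho)$ where the course is downwind. With a smaller limit, $\Gamma$ cannot even be made invariant.
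\end{proof}

\begin{remark}
Theorem~\ref{th: main} does not contradict the impossibility theorem of \cite{yao}, which concerns flows in a Euclidean space. Our closed loop evolves in $\mathbb{R}^2\times\mathbb{S}^1$, where $\Gamma$ winds once around the second factor, and the course is not asked to converge to a function of the position throughout the plane.
\end{remark}

\begin{remark}
A time-varying $C^1$ wind with $\|w(t)\|\le\bar w<s$ can be handled if $\dot w$ is known. The design of $\kappa$ uses only that $R$ is positive and continuous, so it can be carried out with any constant $R<\varrho$. Since now $\nu\dot\chi=su\cos\beta+\dot w^TJm(\chi)$, the input
\begin{equation}
u=\frac{\nu^2\kappa-\dot w^TJm(\chi)}{s\cos\beta} \nonumber
\end{equation}
gives $\chi'=\kappa$, and the convergence of $(p,\chi)$ to $\Gamma$ follows as before. As $s|\sin\beta|\le\bar w$, this input is bounded by $(s+\bar w)^2/(sR)+\|\dot w\|/\sqrt{s^2-\bar w^2}$.
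\end{remark}

\section{Implementation and limits of performance}
\label{sec: lim}

\subsection{Gain tuning}
The function $\rho$ and the number $\varepsilon$ are determined before the flight from the path, the wind, the airspeed and $\bar u$. In flight, (\ref{eq: u}) needs $p$, $\dot p$, $\psi$ and one evaluation of $\rho$, $\nabla\rho$ and $H(\rho)$. The gains set the local response through (\ref{eq: lin}), and no choice of them can violate the limit or lose global convergence. They do not make the whole transient fast. Far from the path $|B|\le\varepsilon$, so the UAV loiters while its center drifts, and we make no claim about the duration of this phase.

In a level coordinated turn, a bank limit $\phi^*$ gives $\bar u=g_0\tan\phi^*/s$, where $g_0$ is the acceleration of gravity. Then (\ref{eq: sharp}) reads
\begin{equation}
\varrho>\frac{(s+\|w\|)^2}{g_0\tan\phi^*}. \nonumber
\end{equation}
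The nominal data of \cite{source} are $s=11$\,m/s, $\|w\|=5$\,m/s and $\phi^*=45^\circ$, for which the right hand side is about $26.1$\,m. The ellipse flown there has semiaxes of $50$\,m and $75$\,m, so $\varrho=50^2/75\approx33.3$\,m. In the model (\ref{eq: model}), that ellipse is therefore attained asymptotically from every initial state within the bank limit.

\subsection{Flyable paths without global convergence}
It is natural to ask whether Assumption~\ref{as: room} can be removed from Theorem~\ref{th: main}. The answer is negative, however gently the path bends.

\begin{theorem}
\label{th: no}
Let $\|w\|<s$, $\bar u>0$, $\kappa_0>0$ and $0<\eta<R_-/2$. There is a regular simple closed $C^\infty$ curve $\mathcal{P}$ with $|\kappa_\gamma|\le\kappa_0$, inside which a disc of radius $\eta$ rolls freely, and which has the following property. For every locally Lipschitz feedback $u:\mathcal{X}\to[-\bar u,\bar u]$, some solution of (\ref{eq: model}) does not converge to $\Gamma$.
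\end{theorem}

\begin{figure}
\centering
\begin{tikzpicture}
\fill[gray!15,rounded corners=8pt] (4.5,0.15)--(6,0.15)--(6,1.5)--(0,1.5)--(0,-1.5)--(6,-1.5)--(6,-0.15)--(4.5,-0.15);
\fill[white] (4.5,0) circle (0.15);
\draw[thick,rounded corners=8pt] (3,0.15)--(6,0.15)--(6,1.5)--(0,1.5)--(0,-1.5)--(6,-1.5)--(6,-0.15)--(3,-0.15);
\foreach \e in {1,-1}{
\filldraw[thick,fill=gray,yscale=\e] (3,0.15) .. controls (2.3,0.15) and (2.3,0.85) .. (1.7,0.85) arc (90:270:0.35) -- cycle;}
\draw[red,thick] (4.5,0.15) arc (90:270:0.15);
\node at (4.2,0.85) {$Q$};
\node at (-0.3,0) {$\mathcal{S}$};
\fill (6.7,0.7) circle (1.3pt) node[above]{$q_0$};
\end{tikzpicture}
\caption{Sketch of the construction in Theorem~\ref{th: no}, not to scale. The set $\mathcal{S}$ is the black arc with its two drops, and $\mathcal{P}$ runs around $\mathcal{S}$ at distance $\eta$. The red semicircle closes the boundary of the shaded region $Q$.}
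\label{fig: no}
\end{figure}

\begin{proof}
Choose $\delta$ with $\eta<\delta<R_--\eta$, and attach to the UAV the point $q=p+\eta Jm(\chi)$. Since $q'=(1-\eta\kappa)m(\chi)$ and $|\kappa|\le1/R_-$, this point always moves forward on the course $\chi$. The curvature of its track satisfies
\begin{equation}
\frac{|\kappa|}{1-\eta\kappa}\le\frac{1}{R_--\eta}<\frac1\delta .
\label{eq: qcurv}
\end{equation}

We first construct the path, see Figure~\ref{fig: no}. Take the polygonal arc through $(2,0)$, $(4,0)$, $(4,4)$, $(0,4)$, $(0,0)$, and round its three corners smoothly within distance $1/2$ of them. At $(2,0)$ attach a \emph{drop}. By this we mean a closed region in $[1,2]\times[0,1]$ bounded by a smooth simple counterclockwise loop that leaves $(2,0)$ westwards and returns eastwards, with contact of infinite order with the horizontal axis at both ends. Scale this figure by a large factor $M$ and raise it by $\delta$. Let $\mathcal{S}$ be the union of the result, its mirror image in the horizontal axis, and the segment from $(0,-\delta)$ to $(0,\delta)$. Thus $\mathcal{S}$ is a smooth simple arc with a drop at each end.

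Let $\tilde\gamma$ be the smooth closed curve that runs along the arc, counterclockwise around one drop, back along the arc, and counterclockwise around the other drop. Denote its course by $\tilde\chi$, and let $\mathcal{P}$ be the parallel curve $\tilde\gamma-\eta Jm(\tilde\chi)$. For large $M$ it is regular, its course is $\tilde\chi$, and its curvature is $O(1/M)$.

The unscaled figure has positive reach, since near the tip of the drop it is the region between two smooth graphs. So for large $M$ neither half of $\mathcal{P}$ intersects itself. The two halves lie on opposite sides of the horizontal axis because $\delta>\eta$, and they meet only at their ends $(\pm\eta,0)$. Hence $\mathcal{P}$ is a simple closed curve that bounds the $\eta$-neighborhood of $\mathcal{S}$, and a disc of radius $\eta$ rolls freely inside it. We fix $M$ large enough that also $|\kappa_\gamma|\le\kappa_0$ and $M>\delta$. By construction:
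\begin{itemize}
\item[(a)] if $x\in\Gamma$, then $q\in\mathcal{S}$;
\item[(b)] if $q$ lies on the arc of $\mathcal{S}$ and $m(\chi)$ is tangent to it, in either direction, then $x\in\Gamma$.
\end{itemize}

Call the part of the arc between $(3M,\delta)$ and $(3M,-\delta)$ the \emph{wall}. Join its ends by the western half of the circle of radius $\delta$ centered at $(3M,0)$. The result is a simple closed $C^1$ curve. The closed region $Q$ that it bounds contains $\mathcal{S}$, and the drops lie in the interior of $Q$.

Now suppose that all solutions converge to $\Gamma$ under some locally Lipschitz feedback with $|u|\le\bar u$. The limit set of any solution is a nonempty invariant subset of $\Gamma$. Since $\nu\ge s-\|w\|$, it is all of $\Gamma$. Therefore $\Gamma$ is a periodic orbit, and by uniqueness no other solution meets it. Moreover, along every solution $q$ approaches the drops arbitrarily closely, and so it enters $Q$.

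Fix $q_0\notin Q$. For $\chi_0\in\mathbb{S}^1$ consider the solution with $q(0)=q_0$ and $\chi(0)=\chi_0$, and let $T(\chi_0)\in(0,\infty)$ be the first time at which $q\in Q$. By (a), this solution is never on $\Gamma$. By (b), it cannot arrive tangentially at the wall. Neither can it arrive tangentially at an interior point of the semicircle, because it would come from inside a disc of radius $\delta$, contrary to (\ref{eq: qcurv}). Consequently
\begin{equation}
m(\chi(T))^T\,n_Q(q(T))>0,
\label{eq: trans}
\end{equation}
where $n_Q$ is the inward unit normal of $\partial Q$. The first contact is thus a transversal crossing, and $T$ is continuous in $\chi_0$.

Evaluating the solutions at the times $aT(\chi_0)$, $a\in[0,1]$, gives a homotopy of loops along which $q$ avoids the interior of $Q$. It shows that $\chi_0\mapsto\chi(T)$ has degree one. It also shows that the loop $\chi_0\mapsto q(T)\in\partial Q$ has winding number zero about the interior of $Q$. This loop is then contractible in $\partial Q$, so $\chi_0\mapsto n_Q(q(T))$ has degree zero. But by (\ref{eq: trans}) the maps $m(\chi(T))$ and $n_Q(q(T))$ are homotopic, which is a contradiction.
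\end{proof}

\begin{remark}
In calm air $R_\pm=R=s/\bar u$. For smooth flyable paths, an inner rolling disc of any radius above $R$ guarantees a smooth globally stabilizing feedback within the limit, and no radius below $R/2$ does. We do not settle the radii between these two values.
\end{remark}

\section{Conclusions}
\label{sec: con}
For simple closed paths, the local convergence theorem of \cite{source} has been replaced by a global one that also enforces the turn rate limit. It holds in any constant wind slower than the airspeed, for flyable $C^2$ paths that leave room inside for a loiter pattern. The feedback is static and continuous, and it needs no virtual coordinate or switching. In terms of the reach of the path, the required turn rate is the best possible, while small curvature alone does not guarantee that a locally Lipschitz static law exists.

The results concern the kinematic model and have not been tested in flight. Two questions remain open: the exact width below which the obstruction of Theorem~\ref{th: no} appears, and how to shorten the approach from far away while keeping the same guarantees.

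\end{document}
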